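# Nested Max–Min Linear Splines in Higher Dimension: The Order of Best Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study uniform approximation on $[0,1]^d$, for fixed $d\ge2$, by linear splines written as nested maxima and minima of $n$ affine functions. Repeated functions are counted each time, slopes are unrestricted, and no other operations are allowed. A single maximum of minima cannot in general improve on the order $n^{-2/d}$, however smooth the target is. We show that nesting removes this barrier when $d\ge3$. On the Hölder ball of smoothness $r<d$, the worst-case error of best approximation has the exact order $(n\log n)^{-r/d}$. For $r\ge d$ it lies between constant multiples of $n^{-1}$ and $n^{-1}(\log n)^{(d-2)/(d-1)}$. Every exponent below $\min\{r/d,1\}$ is attained with a number of nesting levels independent of $n$.

**Key words:** *Chebyshev approximation, linear spline, max–min functions, saturation, formula size*

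**Mathematics Subject Classification:** *41A15, 41A25, 41A40, 41A63*

## 1 Introduction

Every continuous piecewise linear function on a cube is a maximum of minima of affine functions [10]. Following Bagirov's work on the separation of sets [1], Sukhorukova [14] used this representation to formulate free knots approximation as an optimisation problem whose variables are the coefficients of $n$ affine functions. The formulation needs no mesh, and its extension to higher dimension and higher degree is one of the directions proposed in [14]. Optimality conditions in one variable were developed further in [11, 15].

In this paper we study the optimal value of the problem in $d$ variables: how small can the error be made with $n$ affine functions and the operations $\max$ and $\min$? We allow these operations to be nested, as in Boolean descriptions of polygons [2]. The resulting spline still has $(d+1)n$ coefficients and is evaluated in $O(n)$ operations.

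For a function of smoothness $r$, linear splines on regular triangulations give the order $n^{-\min\{r,2\}/d}$. Smoothness beyond $r=2$ brings no improvement (see [12, Section 5.4]). To our knowledge, no better order on Hölder classes was known for max–min formulas. The related min-max-plus networks were shown to be universal approximators in [7].

Higher orders are known for deep ReLU networks [6, 9, 17], but those constructions take linear combinations of intermediate results. Approximation by formulas and circuits over various continuous bases was studied in [3, 16], also with arithmetic available. A max–min formula cannot add two intermediate results. At each point it returns the value of one of its $n$ affine functions.

We prove that such formulas nevertheless exploit smoothness up to $r=d$, and that the exponent stops improving there. The optimal exponent is $\min\{r/d,1\}$, the same as for polynomial splines of degree $d-1$ on a uniform mesh with $n$ cells. For $r<d$ we find the exact order, and show that polynomials of any fixed degree in place of the affine functions do not improve it. For $r\ge d\ge3$ our bounds differ by a factor smaller than $\log n$. The dimension is fixed throughout, and the construction uses steep affine functions.

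The main idea concerns the order in which the binary digits of $f(x)$ are determined. For smooth $f$, the number $2^jf(x)$ can be located roughly, modulo one, by a formula of size about $2^j$. A branching formula that reads $J$ digits starting from the most significant repeats this test $2^j$ times, and has size about $4^J$. We start from the least significant digit. The test is then repeated only about $2^{J-j}$ times, and the total size is about $J2^J$.

Four auxiliary ideas come from earlier work: coding smooth functions by rounded Taylor coefficients [5], Lupanov's decomposition of Boolean matrices [8], removing thin exceptional sets by a median [6], and proving lower bounds by counting sign patterns (as in [17]).

Section 2 contains definitions and the barrier for two levels. Section 3 states the main theorems and proves the lower bounds. Section 4 gives the construction. Section 5 presents conclusions and open questions.

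## 2 Preliminaries

### 2.1 Definitions

Let $d\ge2$ and $Q=[0,1]^d$, and let $\|\cdot\|$ be the uniform norm on $Q$.

**Definition 2.1.** A *formula* is a finite rooted tree whose leaves carry affine functions on $\mathbb R^d$, constants included. Each inner node takes the maximum or the minimum of its children. The *size* is the number of leaves. The *depth* is the largest number of inner nodes on a path from the root to a leaf.

We identify a formula with the linear spline that it computes. The splines $\max_{i\in I}\min_{j\in J_i}\ell_{ij}$ of [14] have depth two and size $\sum_i|J_i|$.

**Definition 2.2.** Let $r>0$ and $k=\lceil r\rceil-1$. The *Hölder ball* $H^r$ consists of all $f\in C^k(Q)$ such that $\|\partial^\alpha f\|\le1$ for $|\alpha|\le k$ and
$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le|x-y|^{r-k}\qquad(|\alpha|=k,\ x,y\in Q).$$

**Definition 2.3.** Let $E_n(f)$ be the infimum of $\|f-S\|$ over formulas $S$ of size at most $n$. Let $E_{n,D}(f)$ be the same infimum with the depth restricted to at most $D$. Put
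$$\mathcal E_n(r)=\sup_{f\in H^r}E_n(f),\qquad \mathcal E_{n,D}(r)=\sup_{f\in H^r}E_{n,D}(f).$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $r$ and may change from line to line.

### 2.2 The Barrier for Depth Two

The standard convexity argument for triangulations also applies to depth two.

**Proposition 2.4.** *Suppose that $f\in C^2(Q)$ has a positive definite Hessian at an interior point. Then every maximum of minima $S$ of size $n$ satisfies $\|f-S\|\ge c(f)n^{-2/d}$. Moreover, $\mathcal E_{n,2}(r)\ge cn^{-2/d}$ for every $r>0$.*

*Proof.* Choose a ball in $Q$ on which $\nabla^2f\succeq\mu I$ with $\mu>0$. Write $S=\max_iG_i$, with at most $n$ concave functions $G_i$, and put $\varepsilon=\|f-S\|$. Each function $u_i=f-G_i$ is at least $-\varepsilon$, and the sets $\{u_i\le\varepsilon\}$ cover the ball. If two points $x,y$ of the ball lie in the same set, then
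$$-\varepsilon\le u_i\big((x+y)/2\big)\le\varepsilon-\mu|x-y|^2/8 .$$
So the ball is covered by $n$ sets of diameter at most $4\sqrt{\varepsilon/\mu}$. Comparing volumes proves the first claim.

For the second claim, take a smooth $f\in H^r$ whose Hessian is positive definite at one interior point and negative definite at another. If $S$ has depth at most two, then $S$ or $-S$ is a maximum of minima. Apply the first claim to $f$ or $-f$. □

## 3 Nested Max–Min Approximation: Main Results and Lower Bounds

### 3.1 Formulation

**Theorem 3.1.** *Let $d\ge2$, $r>0$ and $n\ge2$.*

1. *If $r<d$, then*
$$c\,(n\log n)^{-r/d}\le\mathcal E_n(r)\le C\,(n\log n)^{-r/d}.$$
2. *If $r\ge d$, then*
$$\frac cn\le\mathcal E_n(r)\le C\,\frac{(\log n)^{(d-2)/(d-1)}}{n}.$$

**Theorem 3.2.** *Let $d\ge2$, $r>0$ and $\eta>0$. There is a depth $D\le4/\eta+C$ such that, for all $n\ge1$,*
$$\mathcal E_{n,D}(r)\le C(d,r,\eta)\,n^{-\min\{r/d,\,1\}+\eta}.$$

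The lower bounds follow from the next two propositions. The upper bounds are proved in Section 4.

### 3.2 Lower Bounds

The first bound also covers polynomial leaves of any fixed degree.

**Proposition 3.3.** *Let the leaves be taken from any fixed linear space of functions on $Q$ of dimension $v\ge1$. For $n\ge2$, the worst-case error on $H^r$ of best approximation by formulas of size at most $n$ is at least $c(d,r,v)(n\log n)^{-r/d}$.*

*Proof.* Divide $Q$ into $N=M^d$ equal cubes, and let $X$ be the set of their centres. Fix a smooth function $\varphi$ supported in $(0,1)^d$ and equal to $1$ at the centre. For a small $\kappa>0$ independent of $M$, all the functions
$$\kappa M^{-r}\sum_{m\in\{0,\dots,M-1\}^d}\pm\,\varphi(Mx-m)$$
belong to $H^r$. If the worst-case error is less than $\kappa M^{-r}$, then every subset of $X$ has the form $X\cap\{S>0\}$ for a formula $S$ of size at most $n$.

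We may assume that the tree of $S$ is binary and, by duplicating leaves, that it has exactly $n$ leaves. There are at most $8^n$ such trees with labelled inner nodes. The set $X\cap\{S>0\}$ is determined by the tree and by the sets $X\cap\{\ell>0\}$ for its leaves $\ell$.

The positivity sets of a $v$-dimensional linear space have VC dimension at most $v$. By Sauer's lemma [13], they cut out at most $(N+1)^v$ subsets of $X$. Hence
$$2^N\le8^n(N+1)^{vn}.$$
This inequality fails for $M=\lceil(C'n\log n)^{1/d}\rceil$ when $C'=C'(d,v)$ is large. For this $M$ the error is therefore at least $\kappa M^{-r}$. □

The second bound holds for individual functions.

**Proposition 3.4.** *Let $f\in C^2(Q)$. Suppose that at some interior point its Hessian has two positive or two negative eigenvalues, counted with multiplicity. Then $E_n(f)\ge c(f)/n$.*

*Proof.* After replacing $f$ by $-f$ if necessary, there is a closed two-dimensional disc $\Delta\subset Q$ on which the restriction of $f$ has Hessian at least $\mu I$, with $\mu>0$.

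Let $\ell$ be affine, and let $x_0$ minimise $u=f-\ell$ on $\Delta$. Use polar coordinates centred at $x_0$. Along each ray in $\Delta$ we have $\partial u/\partial\rho\ge\mu\rho$. So the ray meets $\{|u|\le\varepsilon\}$, if at all, in an interval $[\rho_1,\rho_2]$ with $\mu(\rho_2^2-\rho_1^2)/2\le2\varepsilon$. Integration over the angle gives
$$\operatorname{area}\{x\in\Delta:|f(x)-\ell(x)|\le\varepsilon\}\le4\pi\varepsilon/\mu .$$
At each point a formula equals one of its leaves. If its size is $n$ and its error is $\varepsilon$, then $n$ such sets cover $\Delta$. Thus $4\pi n\varepsilon/\mu\ge\operatorname{area}\Delta$. □

The hypothesis holds whenever the Hessian has rank at least three somewhere. It also holds for a small positive multiple of $|x|^2$, which gives the lower bound in Theorem 3.1(2).

## 4 Construction of the Splines

### 4.1 Switches and Tests

We first work on $Q'=[0,1)^d$. A *cube of level $i$* is a half-open dyadic cube in $Q'$ of side $2^{-i}$.

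**Definition 4.1.** A *switch* with threshold $\theta$ is a function equal to $+\infty$ on one of the sets $\{x_l\ge\theta\}$, $\{x_l<\theta\}$ and to $-\infty$ on the other. A *switching formula* is a formula in which switches are also allowed as leaves.

**Lemma 4.2.** *Let $f\in C(Q)$ and $\varepsilon>0$. Suppose that a switching formula $S$ of size $N$ and depth $D$ satisfies $|f-S|\le\varepsilon$ on $Q'$. Then some formula without switches, of size at most $C(d)N$ and depth at most $D+2$, approximates $f$ on $Q$ with error at most $2\varepsilon$.*

*Proof.* Take a small $\kappa>0$ and numbers $\kappa_1,\dots,\kappa_{2d+1}\in(0,\kappa)$. Put
$$S_\nu(x)=S\big((1-\kappa)x+\kappa_\nu(1,\dots,1)\big).$$
These are switching formulas. By uniform continuity, $|f-S_\nu|\le2\varepsilon$ on $Q$ if $\kappa$ is small enough. For a generic choice of the $\kappa_\nu$, their finite sets of thresholds $\Theta_\nu$ are pairwise disjoint.

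Choose $\delta>0$ smaller than half the distance between any two of these sets. Choose $R$ larger than the norms of all affine leaves of all the $S_\nu$. Replace every switch by the affine function $\pm(R/\delta)(x_l-\theta)$ with the same orientation, and call the resulting formulas $S_\nu'$.

Suppose that every coordinate of $x\in Q$ is at distance at least $\delta$ from $\Theta_\nu$. Corresponding leaves of $S_\nu$ and $S'_\nu$ then agree at $x$ after truncation to $[-R,R]$. Truncation commutes with $\max$ and $\min$, so $S_\nu(x)$ and $S'_\nu(x)$ also agree after truncation. Since $S_\nu(x)$ is finite, it is the value of an affine leaf and lies in $(-R,R)$. Hence $S'_\nu(x)=S_\nu(x)$.

Each coordinate of $x$ violates the distance condition for at most one $\nu$. So at least $d+1$ of the $2d+1$ values $S'_\nu(x)$ are within $2\varepsilon$ of $f(x)$. The same is then true of their median
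$$\max_{|I|=d+1}\ \min_{\nu\in I}S'_\nu(x),$$
which is the required formula. □

**Definition 4.3.** A *test* for $U\subset Q'$ is a switching formula, all of whose leaves are switches, which equals $+\infty$ on $U$ and $-\infty$ on $Q'\setminus U$. For a function $a$ on $Q'$ with finitely many values, $\operatorname{cost}(a)$ is the least $N$ such that every set $\{x:a(x)\in V\}$ has a test of size at most $N$.

Maxima and minima of tests correspond to unions and intersections. The sets $\emptyset$ and $Q'$ have tests of size one. A function of $a$ costs no more than $a$.

**Lemma 4.4.**

1. *If $a$ is a function of $a_1,\dots,a_m$, and $a_\nu$ takes at most $q_\nu$ values, then*
$$\operatorname{cost}(a)\le q_1\cdots q_m\sum_\nu\operatorname{cost}(a_\nu).$$
*The construction increases the depth of the tests by at most two.*
2. *The $j$th binary digit $b_{l,j}(x)$ of $x_l$ has cost at most $2^j$, with tests of depth at most two.*
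3. *A function that is constant on each cube of level $i$ has cost at most $C2^{id}/(i+1)$, with tests of depth at most four.*

*Proof.* 1. Write $\{a\in V\}$ as a union of sets $\bigcap_\nu\{a_\nu=v_\nu\}$.

2. Each value of the digit is taken on $2^{j-1}$ slabs, and a slab needs two switches.

3. We use Lupanov's grouping argument [8]. The case $i=0$ is trivial. Let $i\ge1$, $M=2^i$ and $s=\lceil i/2\rceil$, and let $U$ be a union of cubes of level $i$. Each cube is the intersection of one of $M$ slabs, defined by $x_1$, with one of $M^{d-1}$ columns, defined by $x_2,\dots,x_d$.

Divide the slabs into at most $2M/s$ groups of at most $s$ slabs. For a group $G$ and a subset $\pi\subset G$, let $W_{G,\pi}$ be the union of the columns that, within $G$, meet $U$ in exactly the slabs of $\pi$. Then
$$U=\bigcup_G\bigcup_{\pi\subset G}\Big(W_{G,\pi}\cap\bigcup_{Y\in\pi}Y\Big),$$
where empty terms are omitted. For a fixed $G$, each column occurs at most once. The group therefore needs at most $2(d-1)M^{d-1}+2s2^s$ switches. This is at most $CM^{d-1}$ because $d\ge2$. The total is at most $CM^d/s$. □

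The next lemma adds many functions modulo one while repeating the early summands only a few times. Put $\psi(\nu)=\exp(C\log^2(2\nu))$, where $C$ is a sufficiently large absolute constant.

**Lemma 4.5.** *Let $a_1,\dots,a_K$ be real functions on $Q'$ with finitely many values. There is a function $z:Q'\to[0,1)$ with finitely many values such that*
$$\operatorname{dist}\Big(z-\sum_\nu a_\nu,\ \mathbb Z\Big)\le\frac1{128},\qquad \operatorname{cost}(z)\le\sum_\nu\psi(\nu)\operatorname{cost}(a_\nu).$$

*Proof.* All additions and roundings are modulo one. For $s\ge0$, put $m_s=4^{s+4}$ and $G_s=\{\nu\le K:2^s\le\nu<2^{s+1}\}$.

Round each $a_\nu$ with $\nu\in G_s$ to the nearest multiple of $1/m_s$. Add the results along a binary tree of height at most $s$, and call the sum $y_s$. Every partial sum takes at most $m_s$ values, so Lemma 4.4(1) gives
$$\operatorname{cost}(y_s)\le m_s^{2s}\sum_{\nu\in G_s}\operatorname{cost}(a_\nu).$$
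For the last nonempty group put $w_s=y_s$. Going backwards, let $w_s$ be $y_s+w_{s+1}$ rounded to the nearest multiple of $1/m_s$. Then
$$\operatorname{cost}(w_s)\le m_sm_{s+1}\big(\operatorname{cost}(y_s)+\operatorname{cost}(w_{s+1})\big).$$

Take $z=w_0$. The total rounding error is at most $\sum_{s\ge0}(2^s+1)/(2m_s)<1/128$. In the resulting bound for $\operatorname{cost}(z)$, the coefficient of $\operatorname{cost}(a_\nu)$ with $\nu\in G_s$ is at most
$$m_s^{2s}\prod_{t\le s}m_tm_{t+1}\le2^{C(s+1)^2}\le\psi(\nu).\qquad\square$$

### 4.2 Smooth Functions Modulo One

Fix $f\in H^r$ and an integer $p\ge0$, where $p>0$ is allowed only if $r\ge2$. The case $p=0$ suffices for Theorems 3.1(1) and 3.2. Positive $p$ will lower the power of the logarithm in Theorem 3.1(2).

If $p=0$, put $A=0$. If $p>0$, define $A$ on each cube of level $p$ as the first-order Taylor polynomial of $f$ at the lowest corner. In both cases $|f-A|\le C4^{-p}$. Choose $\kappa_0=\kappa_0(d,r)\in(0,1]$ so that
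$$g=\kappa_0(f-A)\quad\text{satisfies}\quad|g|\le2^{-2p-2}\ \text{ on }Q'. \tag{4.1}$$
For $\lambda\ge0$ put
$$\Phi(\lambda)=2^{\lambda-p}+\frac{2^{\lambda d/r}}{\lambda+1}+2^{pd}.$$

**Lemma 4.6.** *There is an absolutely convergent expansion*
$$g=\sum_\tau2^{-\lambda_\tau-\sigma_\tau}a_\tau\quad\text{on }Q',$$
*with real numbers $\lambda_\tau\ge2p$, $\sigma_\tau\ge0$ and integer-valued functions $a_\tau$, which has the following properties.*

1. *$|a_\tau|\le C$ and $\operatorname{cost}(a_\tau)\le C\Phi(\lambda_\tau)$, with tests of depth at most six.*
2. *For every interval $I$ of length one and every $\sigma\ge0$, at most $C(\sigma+1)^k$ indices satisfy $\lambda_\tau\in I$ and $\sigma_\tau\le\sigma$.*

*Proof.* Put $i_0=\lceil2p/r\rceil$, so that $i_0\le p$. For $i\ge i_0$ put $i^*=\max\{i,p\}$. On a cube of level $i^*$ with lowest corner $x^0$, use the coordinates $y=2^{i^*}(x-x^0)\in[0,1)^d$. Let $T_i$ be the Taylor polynomial of degree $k$ at $x^0$ of the restriction of $g$ to this cube. The function $A$ is a polynomial of degree at most $k$ there, so $|g-T_i|\le C2^{-ir}$.

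Starting from $P_{i_0-1}=0$, define
$$P_i=P_{i-1}+2^{-ir}\sum_{|\alpha|\le k}c_{i,\alpha}\,y^\alpha .$$
Here, on each cube of level $i^*$, the number $c_{i,\alpha}$ is an integer nearest to the coefficient of $y^\alpha$ in the polynomial $2^{ir}(T_i-P_{i-1})$. Then $|T_i-P_i|\le C2^{-ir}$, and hence $|g-P_i|\le C2^{-ir}$. By (4.1), the last bound also holds for $i=i_0-1$.

It follows that $2^{ir}|T_i-P_{i-1}|\le C$ on each cube. All norms on polynomials in $y$ of degree at most $k$ are equivalent, so $|c_{i,\alpha}|\le C$.

Now write $y^\alpha=y_{l_1}\cdots y_{l_m}$ with $m=|\alpha|$, and substitute $y_l=\sum_{u\ge1}2^{-u}b_{l,i^*+u}$. This gives the absolutely convergent expansion $g=\sum_\tau2^{-w_\tau}a_\tau$, where
$$\tau=(i,\alpha,u_1,\dots,u_m),\qquad w_\tau=ir+\sum_\nu u_\nu,\qquad a_\tau=c_{i,\alpha}\prod_\nu b_{l_\nu,\,i^*+u_\nu}.$$
Define
$$\lambda_\tau=\max\{ir,\ i^*+p+\max_\nu u_\nu\},\qquad\sigma_\tau=w_\tau-\lambda_\tau,$$
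with $\lambda_\tau=ir$ when $\alpha=0$. Then $\lambda_\tau\ge i_0r\ge2p$.

*Property 1.* By Lemma 4.4(2), each digit in $a_\tau$ costs at most $2^{\lambda_\tau-p}$. By Lemma 4.4(3) and the inequality $ir\le\lambda_\tau$,
$$\operatorname{cost}(c_{i,\alpha})\le C\Big(2^{pd}+\frac{2^{id}}{i+1}\Big)\le C\Phi(\lambda_\tau).$$
There are at most $k+1$ factors, each with a bounded number of values. Lemma 4.4(1) gives the claim.

*Property 2 and the sign of $\sigma_\tau$.* First consider indices with $\lambda_\tau=ir$. For these, $\sigma_\tau=\sum_\nu u_\nu\ge0$. The condition $\lambda_\tau\in I$ leaves at most $C$ values of $i$. The condition $\sigma_\tau\le\sigma$ leaves at most $C(\sigma+1)^k$ choices of $\alpha$ and the $u_\nu$.

All other indices have $\alpha\ne0$, so they occur only if $r>1$. For them,
$$\sigma_\tau=(ir-i^*-p)+\Big(\sum_\nu u_\nu-\max_\nu u_\nu\Big).$$
The first bracket equals $i_0r-2p\ge0$ at $i=i_0$, and grows by at least $r-1$ when $i$ increases by one. Hence $\sigma_\tau\ge0$. The condition $\sigma_\tau\le\sigma$ leaves at most $C(\sigma+1)$ values of $i$, and bounds by $\sigma$ all the $u_\nu$ except one largest. Once these are chosen, the condition $\lambda_\tau\in I$ leaves at most two values for the largest. Again there are at most $C(\sigma+1)^k$ indices. □

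**Lemma 4.7.** *For every integer $j\ge2p$ there is a function $z_j:Q'\to[0,1)$ with finitely many values such that*
$$\operatorname{dist}(z_j-2^jg,\ \mathbb Z)\le\frac1{64}, \tag{4.2}$$
$$\operatorname{cost}(z_j)\le C\Big(2^{j-p}+\frac{2^{jd/r}}{j+1}+2^{pd}\,2^{(j-2p)/2}\Big). \tag{4.3}$$

*Proof.* Let $L=j+C_0$, where the positive integer $C_0$ will be fixed shortly. In the expansion of Lemma 4.6, retain the terms with $\lambda_\tau+\sigma_\tau/2\le L$.

For an integer $b\ge0$, a discarded term with $b\le\sigma_\tau<b+1$ has $\lambda_\tau>L-(b+1)/2$. By property 2, the absolute values of all discarded terms have sum at most
$$C\sum_{b\ge0}(b+2)^k\,2^{-b}\,2^{-L+(b+1)/2}\le C2^{-L}.$$
This constant does not depend on $C_0$. Fix $C_0=C_0(d,r)$ so large that the sum is at most $2^{-j}/128$.

Divide the retained terms into classes indexed by the integers $0\le s\le L-2p$, where class $s$ is defined by $L-s-1<\lambda_\tau\le L-s$. In this class $\sigma_\tau\le2(s+1)$, so it has at most $C(s+1)^k$ members. Number the terms class by class, in order of increasing $s$. A term of class $s$ then receives a number at most $C(s+1)^{k+1}$.

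Apply Lemma 4.5 to the retained terms, multiplied by $2^j$ and taken in this order. The resulting function $z_j$ satisfies (4.2), and
$$\operatorname{cost}(z_j)\le\sum_{s=0}^{L-2p}\chi(s)\,\Phi(L-s),\qquad\chi(s)=\exp\big(C\log^2(s+2)\big).$$
Since $L+1\le(s+1)(L-s+1)$, we have
$$\Phi(L-s)\le2^{-s}\,2^{L-p}+(s+1)2^{-sd/r}\,\frac{2^{Ld/r}}{L+1}+2^{pd}.$$
The function $\chi$ grows more slowly than any exponential. Therefore the series $\sum\chi(s)2^{-s}$ and $\sum\chi(s)(s+1)2^{-sd/r}$ converge, and $\sum_{s\le L-2p}\chi(s)\le C2^{(L-2p)/2}$. This proves (4.3). □

### 4.3 Reading the Digits in Reverse Order

**Proposition 4.8.** *For every integer $J\ge2p+2$ there is a switching formula $S$ such that $|f-S|\le C2^{-J}$ on $Q'$ and the size of $S$ is at most*
$$C\,2^J\Big(2^{(d-2)p}+J2^{-p}+\sum_{j=0}^{J-1}\frac{2^{j(d/r-1)}}{j+1}\Big). \tag{4.4}$$

*Proof.* Put $T=J-2p$ and $\xi=2^Jg(x)$. For each $x\in Q'$ we choose residue classes $\mathbb Z=\rho_0\supset\rho_1\supset\dots\supset\rho_T$, where $\rho_t$ is a class modulo $2^t$, such that
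$$\operatorname{dist}(\xi,\rho_t)\le3/4. \tag{4.5}$$
This clearly holds for $t=0$.

Suppose that $\rho_t$ has been chosen and $t<T$. It splits into two classes $\rho',\rho''$ modulo $2^{t+1}$. The distances from any real number to $\rho'$ and to $\rho''$ have sum $2^t$. Let $\rho_{t+1}$ be the class nearer to
$$\zeta=2^{t+1}z_{J-t-1}(x),$$
with ties broken by a fixed rule. By (4.2), $\zeta$ is within $2^t/32$ of $\xi$ modulo $2^{t+1}$. Thus
$$\operatorname{dist}(\xi,\rho_{t+1})\le2^{t-1}+\frac{2^t}{32}=\frac{17}{32}\,2^t. \tag{4.6}$$
For $t=0$ this gives (4.5) at the next step. For $t\ge1$, one of the two classes is within $3/4$ of $\xi$ by the induction hypothesis. The other is at distance at least $2^t-3/4\ge\frac58\,2^t$, so by (4.6) it is not chosen. This proves (4.5) for all $t\le T$.

By (4.1), $|\xi|\le2^{T-2}$. Since $T\ge2$, any integer within $3/4$ of $\xi$ lies in $[-2^{T-1},2^{T-1})$. For a class $\rho$ modulo $2^T$, let $m(\rho)$ be its representative in this interval. Then $|\xi-m(\rho_T)|\le3/4$, and hence
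$$\big|f(x)-A(x)-\kappa_0^{-1}2^{-J}m(\rho_T)\big|\le C2^{-J}. \tag{4.7}$$

We now turn this procedure into a formula. For a class $\rho$ modulo $2^T$, let $S_{T,\rho}$ be a switching formula for $A+\kappa_0^{-1}2^{-J}m(\rho)$. We take the maximum, over the cubes of level $p$, of the minimum of the appropriate affine function and the $2d$ switches defining the cube. Its size is $(2d+1)2^{pd}$.

For $t<T$ and a fixed class $\rho$ modulo $2^t$, the choice between $\rho'$ and $\rho''$ depends only on $z_{J-t-1}(x)$. Let $B'$ and $B''$ be tests for the two outcomes, each of size at most $\operatorname{cost}(z_{J-t-1})$. Put
$$S_{t,\rho}=\max\big\{\min\{B',S_{t+1,\rho'}\},\ \min\{B'',S_{t+1,\rho''}\}\big\}. \tag{4.8}$$
At each point exactly one of $B',B''$ equals $+\infty$. So $S=S_{0,\mathbb Z}$ follows the classes chosen above, and (4.7) gives the error bound.

There are $2^t$ classes at stage $t$. Substituting $j=J-t-1$, we see that the size of $S$ is at most
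$$(2d+1)2^{T+pd}+\sum_{j=2p}^{J-1}2^{J-j}\operatorname{cost}(z_j).$$
The first summand is $C2^{J+(d-2)p}$. The first two terms of (4.3) contribute the last two terms of (4.4). The third contributes at most
$$C2^{J+(d-2)p}\sum_{j\ge2p}2^{-(j-2p)/2}\le C2^{J+(d-2)p}.\qquad\square$$

### 4.4 Proofs of the Main Theorems

By Lemma 4.2, it suffices to construct switching formulas. We may assume that $n$ is large, since bounded $n$ is covered by adjusting the constants.

*Proof of Theorem 3.1.* The lower bounds were proved in Section 3.2.

Let $r<d$, and take $p=0$. Then (4.4) is at most $C2^{Jd/r}/J$. Choose the largest $J$ for which this bound, multiplied by the constant of Lemma 4.2, is at most $n$. Then $J\ge c\log n$ and $2^{Jd/r}\ge cnJ$. The error is therefore at most $C2^{-J}\le C(n\log n)^{-r/d}$.

Let $r\ge d\ge3$, and put $\beta=(d-2)/(d-1)$. Take
$$p=\Big\lfloor\frac{\log_2J}{d-1}\Big\rfloor,$$
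so that $J\ge2p+2$ for large $J$. The first two terms in the bracket of (4.4) are at most $2J^\beta$ each. The sum is at most $1+\log J\le CJ^\beta$. So the size is at most $C2^JJ^\beta$. For the largest admissible $J$ we have $J\le C\log n$ and $2^{-J}\le C(\log n)^\beta/n$.

Finally, let $r\ge d=2$. The function $A$ itself has a switching formula of size $5\cdot4^p$ and error at most $C4^{-p}$. This gives $\mathcal E_n(r)\le C/n$. □

*Proof of Theorem 3.2.* Take $p=0$ and put $\gamma=\max\{1,d/r\}$. We modify the two parts of the construction that have unbounded depth. All $o(J)$ terms below are uniform in $f\in H^r$ and $j<J$.

*The tests.* For $j<J$, the proof of Lemma 4.7 retains $K\le CJ^{k+1}$ terms. Each has tests of depth at most six and size at most $C2^{\gamma j}$. Multiply the terms by $2^j$ and round them, modulo one, to the nearest multiples of $1/m$, where $m=64K$. The total rounding error is at most $1/128$, so their sum $z_j$ modulo one still satisfies (4.2).

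Form this sum along a tree in which each node has at most $\lceil\sqrt J\rceil$ children. For large $J$, height $2k+3$ suffices. By the construction in Lemma 4.4(1), each layer adds at most two to the depth and multiplies the total size by at most $m^{\lceil\sqrt J\rceil}=2^{o(J)}$. Thus $z_j$ has tests of depth at most $C$ and size at most $2^{\gamma j+o(J)}$.

*The branching.* Let $q=\lceil2/\eta\rceil$. Divide the $J$ stages of (4.8) into $q$ consecutive bands of at most $b=\lceil J/q\rceil$ stages. At a node at the top of a band, take the maximum over all paths from that node through the band. For each path, take the minimum of the tests along it and the formula at its end.

At each point exactly one path passes all its tests, so the computed function is unchanged. Each end formula occurs once, and each test occurs at most $2^b$ times. The depth is now at most $2q+C\le4/\eta+C$. For large $J$ the size is at most
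$$C2^J+2^b\sum_{j<J}2^{J-j}\,2^{\gamma j+o(J)}\le2^{(\gamma+2/q)J}.$$
The error is at most $C2^{-J}$. Since $\gamma\ge1$, we have $1/(\gamma+2/q)\ge1/\gamma-\eta$, and the theorem follows. □

**Example 4.9.** Let $f(x)=|x|^2$ on $[0,1]^{10}$, and let the required error $\varepsilon$ tend to zero. By Proposition 2.4, a maximum of minima needs at least $c\varepsilon^{-5}$ affine functions. By Theorem 3.1, applied to a multiple of $f$, a nested formula needs at most $C\varepsilon^{-1}(\log(1/\varepsilon))^{8/9}$. By Proposition 3.4, every formula needs at least $c\varepsilon^{-1}$.

**Example 4.10.** Let $S$ approximate $|x-x_0|^2$, where $x_0$ is the centre of $Q$. The set $\{x\in Q:S(x)\le1/16\}$ is a nested union and intersection of half-spaces. So a Euclidean ball in $\mathbb R^d$ is approximated within Hausdorff distance $\varepsilon$ by such an expression with $O\big(\varepsilon^{-1}(\log(1/\varepsilon))^{(d-2)/(d-1)}\big)$ occurrences of half-spaces. A convex polytope needs order $\varepsilon^{-(d-1)/2}$ facets [4], which is a higher power of $1/\varepsilon$ when $d\ge4$.

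## 5 Conclusions and Further Research Directions

For fixed $d\ge2$ and unrestricted slopes, nested max–min formulas approximate the Hölder ball $H^r$ with the optimal exponent $\min\{r/d,1\}$. For $r<d$ the exact order is $(n\log n)^{-r/d}$, and affine leaves are as good as polynomial leaves of any fixed degree. When $d\ge3$ and $r>2$, the two-level model loses a power of $n$, while a bounded number of further levels recovers all but an arbitrarily small part of this loss.

The following questions remain open.

- What is the exact order for $r\ge d\ge3$? We have not shown that the factor $(\log n)^{(d-2)/(d-1)}$ is necessary.
- What is the best exponent at a given depth $D\ge3$?
- Which orders are possible when the slopes of the leaves are bounded independently of $n$?
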